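# Budget Pacing with Public Coins: An Uncoupled Approximation Scheme for Equilibrium in Second-Price Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Advertisers with budgets bid in repeated second-price auctions by dividing their values by a pacing multiplier. Learning is known to reach a pacing equilibrium under stability conditions, but in general such an equilibrium is PPAD-hard even to approximate. We show that at any fixed accuracy this obstacle disappears if multipliers may respond to public coins tossed during the campaign.

We give a learning rule in which each advertiser observes only its own expenditures. In every fluid market, after $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ trials, the rule yields a plan that respects all budgets on every path. After every history, and taking competing bids as given, no non-anticipating policy improves an advertiser's utility by more than $\varepsilon$ times its total value for the items (its peak value rate, if supply varies over time). No stability, independence, or smoothness is assumed. Without coins the same task is PPAD-hard for a constant $\varepsilon$. With time-varying supply, polynomial dependence on $1/\varepsilon$ is impossible under a cryptographic assumption.

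With i.i.d. arrivals and a bounded ratio of maximal to mean value, the rule can be run inside one campaign whose length is logarithmic in the number of advertisers. In the large-market regime of Balseiro and Gur it is then an approximate Nash equilibrium.

**Keywords:** Sequential auctions, budget pacing, sunspot equilibrium, calibration, uncoupled learning, equilibrium computation

## 1 Introduction

A budget links the auctions in which an advertiser takes part, since money spent on one impression is unavailable for later ones. In second-price auctions a single number, the shadow price of money, summarizes this link. The advertiser bids its value divided by that number. Balseiro and Gur (2019) showed how advertisers can learn the number from their own expenditures, and asked whether individual learning can be reconciled with market equilibrium. Three considerations shape that question today.

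**Stability.** Balseiro and Gur prove convergence to a steady state when values are independent and the expenditure function is strongly monotone. Monotonicity is a joint condition on the whole market. It can fail because a losing bid sets the winner's price, so one advertiser can move another's expenditure without competing for its impressions.

**Hardness.** A better update rule cannot remove the difficulty. Steady states, known as pacing equilibria, are PPAD-hard to compute even to constant accuracy (Chen et al. 2024, Chen and Li 2025). Yang et al. (2026) show that it is also intractable to give all advertisers polynomially vanishing regret relative to the best bids in hindsight.

**Correlation.** In games without budgets, a correlating device offers a way around the hardness of equilibrium: simple learning rules reach correlated equilibria in every finite game (Hart and Mas-Colell 2000). This does not transfer directly to a campaign. If a profile of multipliers is drawn at the start, advertisers learn about it from prices and can then re-optimize.

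**Research questions.** (i) Is there an equilibrium notion for budgeted second-price markets that keeps each advertiser near-optimal as information arrives, and that is tractable in every market? (ii) Can advertisers reach it from their own expenditures? (iii) Would they want to follow the learning rule?

### 1.1 Main contribution

We answer the first two questions affirmatively for every fixed accuracy, and the third in large markets. The idea is to release the correlating randomness gradually.

**Solution concept.** The platform tosses $N$ public coins at evenly spaced dates. The coins have no effect on values or supply. In a *dynamic pacing equilibrium*, multipliers depend on past coins and budgets hold on every path. After every history, each advertiser's purchases are nearly optimal given the process of competing bids. A pacing equilibrium is the special case with constant multipliers.

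**A learning rule.** Under *tree pacing*, an advertiser tries out the possible coin histories once each, in depth-first order. It sets each multiplier using the budget left over in histories that it has already explored. We prove that one pass produces a nearly optimal policy, whatever the competitors bid (Theorem 3.1).

**Tractability and its limits.** When all advertisers use the rule, they obtain an $\varepsilon$-dynamic pacing equilibrium with $N=O(\varepsilon^{-2}\log(2/\varepsilon))$ coins, after fewer than $2^{N+1}$ trials (Theorem 4.1). This number does not depend on the market. The error is additive, on the scale of each advertiser's own values.

The coins are essential: under the same definition, coin-free equilibria are PPAD-hard for a constant $\varepsilon$. For time-varying supply we also rule out a fully polynomial scheme, under a cryptographic assumption (Theorem 4.2).

**Incentives.** With i.i.d. arrivals, the trials fit into a short initial part of a sufficiently long campaign (Theorem 4.3). If in addition advertisers meet any given competitor rarely enough, the resulting strategies form an approximate Nash equilibrium against fully informed deviations (Theorem 5.1).

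### 1.2 Related work

**Pacing equilibria.** The steady-state notion is due to Balseiro et al. (2015) and Conitzer et al. (2022). Liu (2026) strengthens the hardness results cited above. Positive results restrict the market, through strong monotonicity (Balseiro and Gur 2019), own-spend dominance (Afiouni and Kroer 2026), or a small number of goods (Huang et al. 2026).

**Learning without convergence.** Gaitonde et al. (2023) obtain a liquid welfare guarantee for pacing in general markets. Their individual benchmark spends evenly over time and need not be optimal. Our benchmark is the best of all non-anticipating policies. To our knowledge, no earlier efficient dynamics attains it approximately for all advertisers in every second-price market. Our results do not conflict with Yang et al. (2026), whose benchmark knows the future and whose accuracy is inverse polynomial.

**Calibration.** The depth-first forecasting device comes from the swap-regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024), and from their use for calibration by Peng (2025) and Fishelson et al. (2025). There, the levels of the tree are forecasters among which the learner randomizes. Here they are successive stages of a campaign, and calibration makes the multipliers track a martingale. Hard budgets also require a barrier and a relative-error analysis, because shadow prices have no market-independent bound.

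**Other ingredients.** Equilibria driven by payoff-irrelevant signals go back to Cass and Shell (1983). Martingale shadow prices are classical in stochastic programming (Rockafellar and Wets 1976). The use of noise to limit one player's influence follows Kearns et al. (2014). Anagnostides et al. (2026a,b) study the related hardness of correlated equilibria beyond normal-form games.

## 2 Incomplete information model

There are $K$ advertisers and $T$ periods. In each period a *state* is drawn independently from a fixed distribution. The state specifies values $v_{k,t}\in[0,\bar v]$ and assigns each advertiser to one of several parallel auctions. It also gives each auction a reserve price and a tie-breaking order. These components may be arbitrarily correlated and may have atoms.

Let $d_{k,t}$ be the maximum of the reserve and the competing bids in the auction of advertiser $k$. The advertiser wins if it bids more than $d_{k,t}$ and loses if it bids less. On winning it pays $d_{k,t}$ and earns $v_{k,t}-d_{k,t}$. Its total payments may not exceed $B_k=\rho_kT>0$.

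**Information structure.** Advertiser $k$ knows $T$, $\rho_k$, $\bar v$, and a number $w_k$ with $\mathbb E v_{k,t}\le w_k\le\bar v$. All advertisers know a number $h\ge\max_k\bar v/w_k$. The choice $w_k=\bar v$, $h=1$ requires no distributional knowledge. During play an advertiser sees its own values and expenditures, and the fair coins that the platform tosses publicly.

**Fluid markets and plans.** In a *fluid market*, time runs over $[0,1]$ and budgets are $\rho_k>0$. States flow at time $s$ according to a finite measure $D_s$, and $w_k>0$ satisfies $w_k\ge\int v_k\,dD_s$ for all $s$. The market is *stationary* if $D_s$ is constant. In that case $w_k$ can be taken to be the advertiser's total value for the items.

Divide time into $N$ equal stages, with a coin tossed at the start of each. A *node* is a binary string $u$ with $1\le|u|\le N$. Its parent is $u^-$, the root is the empty string $\varnothing$, and $u_\ell$ is the string of the first $\ell$ coins. For a function $g$ on nodes, write
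$$\langle g\rangle_u=\frac1N\sum_{\ell=\max\{|u|,1\}}^N\mathbb E\big[g(u_\ell)\mid u_{|u|}=u\big].$$

A *plan* specifies multipliers $\lambda_k(u)\ge1$ and how ties are broken. At node $u$, advertiser $k$ bids $v_k/\lambda_k(u)$. Let $V_k(u)$ and $Z_k(u)$ be the average rates at which it obtains value and spends during that stage. Its remaining budget satisfies
$$R_k(\varnothing)=\rho_k,\qquad R_k(u)=R_k(u^-)-Z_k(u)/N.$$
By convention $R_k(\varnothing^-)=\rho_k$.

The *menu* at $u$ is the set of all pairs of rates $(V',Z')$ that the advertiser could obtain by buying any portion of that stage's items at the prices $d_k$.

**Definition 2.1. (Dynamic pacing equilibrium)** Advertiser $k$ is *$\varepsilon$-optimal* in a plan if $R_k\ge0$ everywhere and the following holds for every $u$, including the root. Whenever a selection $(V',Z')$ from the menus spends at most $R_k(u^-)$ from $u$ onward along every path,
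$$\langle V'-Z'\rangle_u\le\langle V_k-Z_k\rangle_u+\varepsilon w_k.$$
The plan is an *$\varepsilon$-dynamic pacing equilibrium* if all advertisers are $\varepsilon$-optimal.

Like pacing equilibrium, this notion takes competing bids as given. Competitors' reactions are treated in §5.

## 3 Off-equilibrium performance guarantees

We first consider one advertiser in a fluid market and drop the index $k$.

### 3.1 The tree pacing rule

A *trial* at node $u$ consists of choosing a multiplier and observing the resulting expenditure rate in stage $|u|$.

**Tree pacing.** Input: $\delta\in(0,1/4]$. Set
$$N=\lceil144\,\delta^{-2}\ln(1/\delta)\rceil,\qquad f(R)=1+\delta w/R,\qquad\lambda(\varnothing)=1.$$
Visit the nodes depth-first: a node $p$, then the subtree of $p0$, then the subtree of $p1$.

1. On reaching a child of $p$, choose its multiplier by
$$\lambda(p0)=\max\{\lambda(p),f(R(p))\},\qquad\lambda(p1)=M(p0).$$
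2. Run a trial at that child $u$, observe $Z(u)$, and set $R(u)=R(p)-Z(u)/N$.
3. Once the subtree of $u$ has been visited, let $M(u)$ be the average of $f(R(\cdot))$ over its leaves.

The number $f(R)$ is the terminal shadow price of money under a logarithmic barrier, and $M$ is its conditional expectation. After a zero, the advertiser keeps its multiplier, subject to a floor. After a one, it adopts the shadow price that a zero would have produced.

### 3.2 Performance against arbitrary bids

**Theorem 3.1. (One pass suffices)** *Suppose that the competing bids at each node are chosen arbitrarily, with knowledge of all earlier trials and of the advertiser's current multiplier. Then the advertiser is $3\delta$-optimal on the resulting tree.*

Balseiro and Gur show that against arbitrary sequences of values and bids, a constant fraction of the hindsight optimum may be lost. Theorem 3.1 concerns a tree of sequences and a benchmark that cannot foresee the coins.

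The proof rests on two observations. First, dividing values by $M$ would be nearly optimal, because $M$ is a martingale that almost satisfies complementary slackness. Second, the advertiser cannot know $M(u)$ when it chooses $\lambda(u)$, but it knows the value of $M$ at a nearby node. An adversary can spoil this forecast only by making $M$ move, and the total movement of a martingale is limited. Hence $\lambda$ is close to $M$ in most stages.

## 4 Simultaneous learning and equilibrium

### 4.1 An approximation scheme for all markets

A fluid market is *finite* if it has finitely many item types, each with rational values, a rational reserve, and a rational piecewise constant supply rate.

**Theorem 4.1. (Equilibrium without stability)** *Let $\varepsilon\in(0,1]$. In any fluid market, if all advertisers run tree pacing simultaneously with $\delta=\varepsilon/4$, then after $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ trials their multipliers form an $\varepsilon$-dynamic pacing equilibrium. For a finite market, such an equilibrium can be computed in time*
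$$2^{O(\varepsilon^{-2}\log(2/\varepsilon))}\cdot\mathrm{poly}(\text{input size}).$$

No fixed point is computed. Expenditures may therefore be discontinuous in the multipliers, and any tie-breaking rule may be used.

### 4.2 Lower bounds

A plan is *coin-free* if its multipliers and tie-breaking depend only on the stage. Such a plan may still vary over time.

In the Sink-of-Verifiable-Line problem (SVL), one is given a string $x_0\in\{0,1\}^m$, an integer $1\le J^*<2^m$, and circuits $\mathrm{Succ}$ and $\mathrm{Ver}$. The promise is that for $1\le j\le J^*$, $\mathrm{Ver}(x,j)=1$ exactly when $x=x_j:=\mathrm{Succ}^j(x_0)$. The task is to find $x_{J^*}$. SVL has no randomized polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky et al. 2015).

**Theorem 4.2. (Limits of tractability)**

*(i) There is a constant $\varepsilon_0>0$ for which finding a coin-free $\varepsilon_0$-dynamic pacing equilibrium of a finite stationary market is PPAD-hard.*

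*(ii) Suppose that in finite markets with time-varying supply an $\varepsilon$-dynamic pacing equilibrium can be found in time polynomial in the input size and $1/\varepsilon$. The output may be a circuit mapping nodes to multipliers. Then SVL has a randomized polynomial-time algorithm.*

Part (i) adapts known hardness arguments to Definition 2.1. It shows that the tractability in Theorem 4.1 comes from the coins and not from the notion of approximation.

### 4.3 Learning within one campaign

We return to the stochastic game. Put
$$H=2^{N+1}-2,\quad\eta=\frac{\delta e^{-2/\delta}}{16h},\quad n=\Big\lfloor\frac{\eta T}H\Big\rfloor,\quad L=\Big\lfloor\frac{T-nH}N\Big\rfloor.$$

**Tree pacing strategy.** All bids below are truncated at the actual remaining budget.

1. *Rehearsal.* Run tree pacing, devoting $n$ periods to each of the $H$ nodes. At node $u$, bid $v_{k,t}/\lambda_k(u)$ and record the average expenditure $\bar z$. Draw a private $\zeta$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. In place of $Z_k(u)$, give the rule the number
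$$\hat Z_k(u)=\text{the projection of }\ \bar z+\frac{\eta\bar v}{\lambda_k(u)}\zeta\ \text{ onto }\Big[0,\frac{w_k}{\lambda_k(u)}\Big].$$
2. *Execution.* Play $N$ stages of $L$ periods, each opened by a public coin. In stage $\ell$, bid $v_{k,t}/\lambda_k(u_\ell)$. Bid zero in any periods left over.

Let $\Pi_k$ be the expected utility of advertiser $k$ when all follow this strategy. For the competing bids so generated, define the *informed benchmark*
$$\Pi_k^{\rm I}=\sup_x\ \mathbb E\sum_{t=1}^Tx_t(v_{k,t}-d_{k,t}).$$
Here $x_t\in\{0,1\}$ may depend on the market primitives and on all states, coins, and bids up to and including period $t$. The constraint $\sum_tx_td_{k,t}\le B_k$ must hold on every path.

**Theorem 4.3. (Performance under simultaneous learning)** *For each $\varepsilon\in(0,1]$ there is $C_\varepsilon=2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ with the following property. If $T\ge C_\varepsilon h^3\log(2Kh)$ and all advertisers follow the tree pacing strategy with $\delta=\varepsilon/4$, then for every $k$,*
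$$\Pi_k^{\rm I}-\Pi_k\le\varepsilon w_kT.$$

## 5 Approximate Nash equilibrium in dynamic strategies

A deviating advertiser might drain its competitors' budgets, or distort what they learn in the rehearsal. Both possibilities are limited when it meets each competitor rarely. Let $a_{k,i}$ be the probability that $k$ and $i$ are in the same auction in a given period, and let $a_k=(a_{k,i})_{i\ne k}$.

**Theorem 5.1. (Approximate Nash equilibrium)** *Under the conditions of Theorem 4.3, with $C_\varepsilon$ enlarged within the same order, let advertiser $k$ deviate to any budget-feasible strategy. The deviation may use the market primitives, all past states and bids, the coins tossed so far, and the current state. Its gain in expected utility is at most*
$$\Big(\varepsilon+C_\varepsilon h\sqrt{\|a_k\|_2^2+h\|a_k\|_1/T}\Big)\,w_kT.$$

The large-market condition of Balseiro and Gur, Assumption 5.1(i) in their 2017 version, is $\max_k\|a_k\|_2=O(K^{-1/2})$. It implies $\|a_k\|_1=O(1)$. With $w_k=\bar v$ and $T\ge C_\varepsilon\log(2K)$, the gain per period is then at most
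$$\bar v\big(\varepsilon+C_\varepsilon\,O(K^{-1/2}+T^{-1/2})\big).$$

## 6 Concluding remarks

**Summary of results.** At a fixed small accuracy, deterministic pacing equilibria are PPAD-hard, while equilibria with gradually revealed public randomness can be learned in a number of trials that does not depend on the market. The platform needs no information about advertisers. It supplies only a schedule and the coins.

**Limitations.** The constants are far too large for direct use. The error is additive in $w_k$, so it says little about an advertiser whose attainable utility is a tiny fraction of its total value. In small markets we establish only price-taking optimality. We do not claim the single-campaign adversarial competitive ratio of adaptive pacing. Finally, Theorem 4.2(ii) leaves open a fully polynomial scheme for stationary markets.

## A Proofs of main results

### A.1 Proof of Theorem 3.1

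For later use, we allow the rule to receive reports $\hat Z$ that differ from the true rates $Z$. The quantities $R$, $M$, and $\lambda$ are computed from the reports. The lemmas of this appendix are proved in Appendix B.

**Lemma A.1. (Multipliers track the shadow price)** *Suppose $0\le\hat Z(u)\le w/\lambda(u)$ at every node. Then:*

*(i) $R(u)\ge\rho e^{-2/\delta}$ and $w/\lambda(u)\le\rho/\delta$ at every node.*

*(ii) $(M(u)-1)R(u^-)=\delta w+\langle(M-1)\hat Z\rangle_u$ for every $u$, including the root.*

*(iii) $\langle|M/\lambda-1|\rangle_u\le2\delta$ for every $u$, including the root.*

**Step 1: a dual bound.** Let $\psi(u)$ be the supremum of $V'-M(u)Z'$ over the menu at $u$. Consider a selection that spends at most $R'$ from $u$ onward on every path. Multiply this constraint by $M(u_N)-1\ge0$ and take conditional expectations. Since $M$ is a martingale,
$$\langle(M-1)Z'\rangle_u\le(M(u)-1)R'.$$
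Therefore
$$\langle V'-Z'\rangle_u\le\langle\psi\rangle_u+(M(u)-1)R'.\tag{A-1}$$

**Step 2: comparison with the plan.** The advertiser wins when $v>\lambda d$ and loses when $v<\lambda d$. Thus $(V,Z)$ maximizes $V'-\lambda Z'$ over the menu. The menu contains $(0,0)$, so $Z\le V/\lambda\le w/\lambda$. With $r=M/\lambda$, every point of the menu satisfies
$$V'-MZ'=r(V'-\lambda Z')+(1-r)V'\le V-MZ+(1-r)(V'-V).$$
Hence $\psi\le V-MZ+w|r-1|$. Parts (ii) and (iii) of Lemma A.1 give
$$\langle\psi\rangle_u+(M(u)-1)R(u^-)\le\langle V-Z\rangle_u+3\delta w+\langle(M-1)(\hat Z-Z)\rangle_u.\tag{A-2}$$

Take $\hat Z=Z$ and $R'=R(u^-)$. Feasibility follows from Lemma A.1(i), and optimality from (A-1) and (A-2). ∎

### A.2 Proof of Theorem 4.1

All advertisers visit the nodes in the same order, so Theorem 3.1 applies to each of them. This proves the first claim.

For the running time we control the length of the numbers. Take a rational $\delta\in[\varepsilon/16,\varepsilon/8]$, and let each advertiser run the rule with $2w$ in place of $w$. Choose a rational $\bar\lambda\ge f(\rho e^{-2/\delta})$ of length polynomial in the input size and $1/\delta$, and put $g=\delta w/\bar\lambda$. Report $Z$ rounded up to a multiple of $g$.

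Inductively, $\lambda\le\bar\lambda$ and $\hat Z\le w/\lambda+g\le2w/\lambda$. So Lemma A.1 applies, and $M\le\bar\lambda$. The true remaining budget lies in $[R,R+g]$. By (A-1) and (A-2), the error is at most $6\delta w+2\bar\lambda g\le\varepsilon w$.

Each $R(u)$ equals $\rho$ minus an integer multiple of $g/N$. Each multiplier is therefore an average of at most $2^N$ rationals of length polynomial in the input size and $N$. Every trial can thus be evaluated exactly within the stated time. ∎

### A.3 Proof of Theorem 4.2

**Preliminaries.** A *threshold network* consists of gates $i$. Each gate has a nonempty set $I(i)$ of other gates as inputs, a threshold $\tau_i\in[0,1]$, and a time interval $W_i\subseteq[0,1/2]$, called its window. Let the integer $\Delta\ge2$ bound all in-degrees, out-degrees, and inverse window lengths.

Given $\kappa\le1/20$ with $1/\kappa$ an integer, put $\gamma=\kappa/3$ and $G=8/\kappa^2$. Create an advertiser for each gate $i$, with
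$$\rho_i=\Delta+3-\gamma\tau_i,\qquad w_i=4\Delta^2.$$
Create the following items for each $i$. Each mass is spread uniformly over its interval, and unlisted values are zero.

| Item | Mass | Interval | Reserve | Values |
|---|---|---|---|---|
| Input, for $j\in I(i)$ | $1/\lvert I(i)\rvert$ | $W_i$ | $1/(1+\gamma)$ | $3$ for $i$; $1$ for $j$ |
| Probe, for $g=1,\dots,G$ | $\gamma^2/G$ | $[0,1/2]$ | $1$ | $1+\gamma g/G$ for $i$ |
| Late | $\Delta+2$ | $[1/2,1]$ | $1$ | $1+\gamma$ for $i$ |

Inputs act by setting prices, as in Chen et al. (2024) and Chen and Li (2025). The probes play the role of the regularizing items of Yang et al. (2026).

For a plan, define the *signal* $y_i(s)=\min\{1,(\lambda_i(s)-1)/\gamma\}$, where $\lambda_i(s)$ is the multiplier in force at time $s$. Define the *reading* $A_i$ as the average of $y_j(s)$ over $j\in I(i)$ and $s\in W_i$. With $\mathcal F_s$ the coin history, put
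$$p_i^-(s)=\mathbb P(A_i<\tau_i-\kappa\mid\mathcal F_s),\qquad p_i^+(s)=\mathbb P(A_i\le\tau_i+\kappa\mid\mathcal F_s),$$
$$X_i=\int_0^{1/2}\operatorname{dist}\big(y_i(s),[p_i^-(s),p_i^+(s)]\big)\,ds.$$

**Lemma A.2. (Advertisers act as gates)** *There is an absolute constant $c_0$ such that, for $\varepsilon\le(\kappa/\Delta)^{c_0}$, every budget-feasible plan that is $\varepsilon$-optimal at the root for all advertisers satisfies $\mathbb EX_i\le\kappa$ for all $i$.*

**Proof of (i).** The Pure-Circuit problem asks for values in $\{0,1,\bot\}$ for a set of variables, each of which is the output of exactly one gate. The values $0$ and $1$ are called pure. The constraints are:

- NOT negates a pure input.
- NOR outputs $1$ if both inputs are $0$, and $0$ if either input is $1$.
- PURIFY has two outputs. At least one is pure, and both equal the input if the input is pure.

The problem is PPAD-complete, even with bounded degrees (Deligkas et al. 2024).

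Take $\kappa=1/20$ and all windows equal to $[0,1/2]$. Represent NOT and NOR by a gate with threshold $1/4$. Represent PURIFY by a NOT gate that feeds two gates with thresholds $1/3$ and $2/3$. Then $\Delta$ and $\varepsilon_0=(\kappa/\Delta)^{c_0}$ are constants.

Form a stationary market by spreading every item of this construction over $[0,1]$. Take a coin-free $\varepsilon_0$-equilibrium of it, and play it at double speed in each half of the original market. Total purchases and total purchase opportunities are unchanged, so Lemma A.2 applies.

Let $\bar y_i$ be the average signal on $[0,1/2]$. All readings are deterministic. Hence $A_i<\tau_i-\kappa$ implies $\bar y_i\ge0.9$, and $A_i>\tau_i+\kappa$ implies $\bar y_i\le0.1$. Decode $\bar y_i\ge0.9$ as $1$, $\bar y_i\le0.1$ as $0$, and anything else as $\bot$.

At a NOT or NOR gate, the reading is at most $0.1$ if all inputs are $0$, and at least $0.45$ if one is $1$. These gates are therefore satisfied. A PURIFY gadget negates a pure input twice. Moreover, its two outputs share a reading, which cannot be within $\kappa$ of both thresholds, so one output is always pure. We have obtained a Pure-Circuit solution.

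**Proof of (ii).** We build a network whose output overtakes the market's forecast of that output, unless the end of the line has been reached. Let $\theta=1/(100m)$.

**Lemma A.3. (Overtaking a mixture)** *There are codewords $Y(0),\dots,Y(J^*)\in\{0,1\}^D$, with $D=\mathrm{poly}(m)$, and a polynomial-time decoder with the following properties. On any rational $y\in[0,1]^D$, it returns an index $J(y)\le J^*$ together with $x_{J(y)}$ and $Y(J(y))$. If $\nu$ is a distribution on $\{0,\dots,J^*\}$ and $\|y-\mathbb E_{j\sim\nu}Y(j)\|_\infty\le\theta$, then*
$$J(y)=J^*\quad\text{or}\quad\nu\{j\ge J(y)\}\le0.07.$$

**Step 1: the network.** We use $C=6D/\theta$ shifted copies of the decoder, following the averaging device of Daskalakis et al. (2009). Each copy $c\in\{0,\dots,C-1\}$ has $D$ output gates.

For each coordinate $\alpha\le D$, copy $c$ has comparator gates with thresholds
$$(g+c/C)\,\theta/2,\qquad g=0,\dots,2/\theta-1.$$
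The inputs of each such comparator are the $\alpha$-th output gates of all $C$ copies. All comparators have the same first window $W$. Those for coordinate $\alpha$ therefore share one reading, which we call $A_\alpha$.

Let $y^c_\alpha$ be $\theta/2$ times the number of these thresholds in copy $c$ that are at most $A_\alpha$. Then $|y^c_\alpha-A_\alpha|\le\theta/2$. The rest of copy $c$ is a NOT/NOR circuit that computes $Y(J(y^c))$ from the comparator bits $\mathbf 1\{A_\alpha<\tau\}$. Each logic gate has threshold $1/4$ and a window later than those of its inputs. The number $K$ of gates and the bound $\Delta$ are polynomial, and neither depends on $\kappa$.

Choose an inverse polynomial $\kappa\le1/20$ so small that
$$\kappa<\frac\theta{4C},\qquad\Delta\sqrt\kappa\le\frac\theta6,\qquad K\sqrt\kappa\Big(1+\frac6\theta\Big)\le0.1.$$
Compute an equilibrium of accuracy $(\kappa/\Delta)^{c_0}$.

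**Step 2: most copies compute correctly.** Let $\mathcal G$ be the event that $X_i\le\sqrt\kappa$ for all $i$. By Lemma A.2 and Markov's inequality, $\mathbb P(\mathcal G^c)\le K\sqrt\kappa$.

Call a copy *sharp* if none of its comparator thresholds is within $\kappa$ of the corresponding reading. For each coordinate, the thresholds of all copies are spaced $\theta/(2C)>2\kappa$ apart. So at most $D$ copies fail to be sharp.

On $\mathcal G$, every gate $i$ of a sharp copy has $A_i<\tau_i-\kappa$ if its correct bit is $1$, and $A_i>\tau_i+\kappa$ if that bit is $0$. For comparators this is the definition of sharpness. Suppose it holds for the inputs $j$ of a logic gate $i$. Each $A_j$ is known before $W_i$ begins, so both $p_j^\pm$ equal the correct bit of $j$ throughout $W_i$. The average of $y_j$ on $W_i$ is then within $\Delta\sqrt\kappa\le0.1$ of that bit. The claim for $i$ follows as in part (i).

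**Step 3: readings are forecasts.** Draw $c$ uniformly, independently of the coins, and set $J=J(y^c)$. Let $\nu_s$ be the conditional law of $J$ given $\mathcal F_s$, and let $\nu$ be the average of $\nu_s$ over $s\in W$.

Fix a copy $c$ and its $\alpha$-th output gate. By Step 2, both $p^\pm(s)$ differ from $\mathbb E[Y_\alpha(J(y^c))\mid\mathcal F_s]$ by at most the conditional probability that $\mathcal G$ fails or that $c$ is not sharp. Averaging over $c$ and $s\in W$ gives
$$\big|A_\alpha-\mathbb E_{j\sim\nu}Y_\alpha(j)\big|\le\Delta\max_iX_i+\frac DC+\frac1{|W|}\int_W\mathbb P(\mathcal G^c\mid\mathcal F_s)\,ds.$$
By Markov's inequality and the choice of $\kappa$, all three terms are at most $\theta/6$ with probability at least $0.9$. On that event Lemma A.3 applies to every $y^c$. Thus
$$\mathbb E\,\nu\{j\ge J\}\le0.1+0.07+\mathbb P(J=J^*).$$

On the other hand, $\mathbb E\,\nu_s\{j\ge J\}=\mathbb P(J'\ge J)$, where $J$ and $J'$ are i.i.d. given $\mathcal F_s$. By symmetry this probability is at least $1/2$. Averaging over $s$ yields $\mathbb P(J=J^*)\ge0.33$.

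To solve SVL, toss the coins, evaluate the multipliers along that path, compute $y^c$ for a random $c$, and run the decoder. This takes polynomial time and returns $x_{J^*}$ with probability at least $0.33$. ∎

### A.4 Proof of Theorem 4.3

Choose $C_\varepsilon$ so that the condition on $T$ implies $n\ge\ln(6KH/\eta)/(2\eta^2)$. Then also
$$L\ge n\ge\eta T/(2H),\qquad T-LN\le nH+N\le2\eta T.$$

Call an advertiser that uses the strategy a *follower*. For use in §A.5, Steps 1 and 2 allow one deviator $k$ with $\max_ia_{k,i}\le\eta$. We work in an *auxiliary system*, driven by the same randomness, in which followers never truncate their bids.

**Step 1: truncation is unlikely.** At node $u$, the bids of follower $i$ are at most $\bar b_i(u)=\bar v/\lambda_i(u)$. By Lemma A.1(i), $\bar b_i(u)\le h\rho_i/\delta$.

Let $Z_i(u)\in[0,w_i/\lambda_i(u)]$ be the follower's expected expenditure per period at $u$ when the deviator, if there is one, is removed. It depends only on the followers' multipliers at $u$. It is therefore the same in the rehearsal and in the execution.

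Let $\mathcal E$ be the event that the following hold for every follower $i$, in every rehearsal block and every execution stage:

- The average expenditure that $i$ would incur without the deviator is within $\eta\bar b_i(u)$ of $Z_i(u)$.
- Follower $i$ meets the deviator in at most a $2\eta$ fraction of the periods.

Apply Hoeffding's inequality conditionally on the history before each block or stage. This gives
$$\mathbb P(\mathcal E^c)\le3K(H+N)e^{-2n\eta^2}\le\eta.$$

On $\mathcal E$, actual average expenditures are within $3\eta\bar b_i(u)$ of $Z_i(u)$, and reports are within $4\eta\bar b_i(u)$ of it. The rehearsal costs at most $\eta Th\rho_i/\delta$. Total spending is therefore at most
$$L\sum_{\ell=1}^N\hat Z_i(u_\ell)+\frac{8\eta h\rho_iT}\delta\le T\big(\rho_i-R_i(u_N)\big)+\tfrac12e^{-2/\delta}B_i\le B_i-\tfrac12e^{-2/\delta}B_i.$$
The unspent amount is at least $8\eta T\cdot h\rho_i/\delta$, which exceeds every bid. Hence the real and auxiliary systems coincide on $\mathcal E$.

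**Step 2: an upper bound on any policy.** Let $\Theta$ be the collection of multipliers of the advertisers other than $k$. For a martingale $M\ge1$ on the tree, put $\psi(u)=\mathbb E(v_k-M(u)d_k)^+$, with competing bids determined by $\Theta$ at $u$. Define
$$\Psi(\Theta)=\inf_M\big\{\langle\psi\rangle_\varnothing+(M(\varnothing)-1)\rho_k\big\}\in[0,w_k].$$

Condition on the rehearsal and fix $M$. Consider any non-anticipating, budget-feasible purchases $x_t$ during the auxiliary execution phase. Later coins are independent of $x_td_{k,t}$. So for $t$ in stage $\ell$,
$$\mathbb E[M(u_N)x_td_{k,t}]=\mathbb E[M(u_\ell)x_td_{k,t}].$$
Add the nonnegative quantity $(M(u_N)-1)(B_k-\sum_tx_td_{k,t})$ to the utility and take expectations. The expected utility is at most
$$LN\langle\psi\rangle_\varnothing+(M(\varnothing)-1)B_k.$$
Since $M$ was arbitrary, it is at most $T\Psi(\Theta)$.

Apply this bound to the execution-phase purchases made in the real system before the first truncation by a follower. Periods outside the execution phase contribute at most $2\eta\bar vT$, and the event $\mathcal E^c$ contributes at most $\eta\bar vT$. The payoff of an informed policy, or of a deviation, is thus at most
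$$T\,\mathbb E\Psi(\Theta)+3\eta hw_kT.\tag{A-3}$$
The expectation uses the law of $\Theta$ in the corresponding auxiliary system.

**Step 3: a lower bound for a follower.** Suppose nobody deviates. Given the rehearsal, the expected utility of $k$ in the auxiliary execution phase is $LN\langle V_k-Z_k\rangle_\varnothing$.

If the rehearsal conditions in $\mathcal E$ hold, then $|\hat Z_k-Z_k|\le2\eta hw_k/\lambda_k$. By (A-2) and $\langle M/\lambda\rangle_\varnothing\le1+2\delta\le2$,
$$\langle V_k-Z_k\rangle_\varnothing\ge\Psi(\Theta)-(3\delta+4\eta h)w_k.$$

A follower's utility is never negative. Failure of the rehearsal conditions costs at most $\eta w_kT$. Replacing $LN$ by $T$ costs at most $2\eta w_kT$. Passing to the real system costs at most $\eta\bar vT$. Therefore
$$\Pi_k\ge T\,\mathbb E\Psi(\Theta)-(3\delta+8\eta h)w_kT.\tag{A-4}$$
Since $11\eta h\le\delta$, subtracting (A-4) from (A-3) gives $\Pi_k^{\rm I}-\Pi_k\le4\delta w_kT=\varepsilon w_kT$. ∎

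### A.5 Proof of Theorem 5.1

We show that the gain is at most $(\varepsilon+\beta)w_kT$, where
$$\beta=\frac\pi{2\eta}\sqrt{H\big(\|a_k\|_2^2+\|a_k\|_1/n\big)}.$$
This implies the theorem because $n\ge\eta T/(2H)$.

If some $a_{k,i}>\eta$, then $\beta>1$ and the claim is trivial. Otherwise (A-3) and (A-4) apply. Since $\Psi\in[0,w_k]$, it suffices to show that the deviation changes the law of $\Theta$ by at most $\beta$ in total variation.

Fix all rehearsal states and the private randomness of $k$. Let $\hat a_i(u)$ be the fraction of periods in block $u$ in which $i$ meets $k$. For $i\ne k$, consider the normalized report before projection,
$$y_i(u)=\frac{\bar z_i(u)}{\eta\bar b_i(u)}+\zeta_i(u).$$
These reports determine $\Theta$.

Given the reports from earlier blocks, all bids in block $u$ are determined, both with and without the deviation. The bids of advertisers other than $k$ are the same in both cases. So in both cases $(y_i(u))_{i\ne k}$ has a conditional law that is a product of translates of the noise law. The two translations in coordinate $i$ differ by at most $\hat a_i(u)/\eta$.

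The square root of the noise density is $g(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$, and $\int(g')^2=\pi^2/4$. The Hellinger affinity of two translates at distance $s$ is therefore
$$\int g(x)g(x-s)\,dx=1-\tfrac12\|g-g(\cdot-s)\|_2^2\ge1-\frac{\pi^2s^2}8.$$
Affinity is multiplicative over independent coordinates. Our bounds on the translations do not depend on earlier reports, so we may integrate out the blocks from last to first. The affinity of the two laws of the full sequence of reports is then at least
$$1-\frac{\pi^2}{8\eta^2}\sum_u\sum_{i\ne k}\hat a_i(u)^2.$$

Total variation is at most $\sqrt{2(1-\text{affinity})}$. Finally, average over the randomness that was fixed. Jensen's inequality and $\mathbb E\hat a_i(u)^2\le a_{k,i}^2+a_{k,i}/n$ give the bound $\beta$. ∎

## B Proofs of key lemmas

### Proof of Lemma A.1

**Step 1: feasibility.** We use induction along the visiting order. Suppose the remaining budgets computed so far are positive. They are nonincreasing along paths, so any completed value $M(p0)$ is at least $f(R(p))$. Both update rules therefore give
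$$\lambda(u)\ge f(R(u^-))>\delta w/R(u^-).$$
Hence $R(u)\ge(1-1/(\delta N))R(u^-)>0$. Since $1/(\delta N)\le1/2$, the remaining budget falls by a factor of at most $e^{2/\delta}$ along any path. This proves (i).

For (ii), write $R(u^-)$ as $R(u_N)$ plus the reported spending from $u$ onward. Multiply by $M(u_N)-1$, use $(M(u_N)-1)R(u_N)=\delta w$, and take conditional expectations.

**Step 2: forecast errors are controlled by martingale increments.** Define
$$Q=\max_{u\ne\varnothing}\frac{M(u)}{f(R(u^-))}.$$
By Step 1, $1\le Q\le e^{2/\delta}$, and $M/\lambda\le Q$ at every node.

We measure errors by
$$\chi(a,b)=\frac{|a-b|}{a+b}=\tanh\Big(\tfrac12\big|\ln(a/b)\big|\Big).$$
This is a metric on the positive reals, because $\tanh$ is increasing and subadditive on $[0,\infty)$. Put
$$e(u)=\chi(\lambda(u),M(u)),\qquad x(p)=\chi(M(p0),M(p1)).$$

By the update rule, $e(p1)=x(p)$. Since $M(p0)\ge f(R(p))$, applying the floor cannot move $\lambda(p)$ away from $M(p0)$. Also, $M(p)$ lies between $M(p0)$ and $M(p1)$. Hence $e(p0)\le e(p)+x(p)$. Using $(e+x)^2\le\frac32e^2+3x^2$, we obtain
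$$\tfrac12\big(e(p0)^2+e(p1)^2\big)\le\tfrac34e(p)^2+2x(p)^2.\tag{B-1}$$

The values of $M$ at the two children are $(1\pm x(p))M(p)$. Consequently
$$\ln M(p)-\tfrac12\big(\ln M(p0)+\ln M(p1)\big)=-\tfrac12\ln\big(1-x(p)^2\big)\ge\tfrac12x(p)^2.$$

Fix $u\ne\varnothing$ and condition on reaching it. Telescope the last inequality and use $M(u_N)\ge f(R(u^-))$. This gives
$$\sum_{\ell=|u|}^{N-1}\mathbb E\,x(u_\ell)^2\le2\ln Q.$$
Let $S=\sum_{\ell=|u|}^N\mathbb E\,e(u_\ell)^2$. Summing (B-1) and using $e(u)\le1$ gives $S\le1+\frac34S+4\ln Q$. Thus
$$\langle e^2\rangle_u\le a:=\frac{4+16\ln Q}N.$$

For $r=M/\lambda$ we have
$$|r-1|=e(1+r)\le2e+e|r-1|\le2e+(1+Q)e^2.$$
By the Cauchy–Schwarz inequality, $E^*:=\max_{u\ne\varnothing}\langle|r-1|\rangle_u$ satisfies
$$E^*\le2\sqrt a+(1+Q)a.\tag{B-2}$$

**Step 3: small errors keep the shadow price small.** Since $(M-1)\hat Z\le wr$, part (ii) gives $(M(u)-1)R(u^-)\le(1+\delta+E^*)w$. Comparing with $f(R(u^-))=1+\delta w/R(u^-)$ yields
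$$\delta Q\le1+\delta+E^*.\tag{B-3}$$

The crude bound $\ln Q\le2/\delta$ and $N\ge144/\delta^2$ give $a\le\delta/4$. Substituting this into (B-2) and (B-3),
$$\tfrac34\delta Q\le1+\delta+\sqrt\delta+\delta/4<2.$$
So $Q\le3/\delta$, and $\ln Q\le2\ln(1/\delta)$. This improves the bound on $a$ to $a\le36\ln(1/\delta)/N\le\delta^2/4$. A second use of (B-2) gives
$$E^*\le\delta+(1+3/\delta)\delta^2/4\le2\delta.$$
The bound at the root follows by averaging over its two children. ∎

### Proof of Lemma A.2

Fix $i$, put $\varepsilon'=4\Delta^2\varepsilon$, and let $P$ be the expenditure of $i$ on $[0,1/2]$.

Advertiser $i$ can win its own input items, its probes, and input items of the gates that it feeds. Their total mass is at most $\Delta+2\le\rho_i$. Each unit that it wins in the plan, or adds in a deviation below, costs at most $1$. All these first-half purchases are therefore affordable. The best utility available in the second half is
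$$\varphi(P)=\gamma\min\{\Delta+2,\rho_i-P\}=\gamma(\Delta+2)-\gamma\big(P-(1-\gamma\tau_i)\big)^+.$$
Each deviation below changes first-half purchases and then earns $\varphi$.

**Step 1: input items are rarely lost.** Let $\ell_i$ be the mass of its own input items that $i$ loses. Buying them gains at least $3-1-\gamma\ge1$ per unit. Hence $\mathbb E\ell_i\le\varepsilon'$. Let $E$ be the event that
$$\ell_i+\sum_{i':\,i\in I(i')}\ell_{i'}\le\gamma^2.$$
Then $\mathbb P(E^c)\le(\Delta+1)\varepsilon'/\gamma^2$.

The price to $i$ of the input item associated with $j$ is $1/(1+\gamma y_j)$, which is within $\gamma^2$ of $1-\gamma y_j$. Probes cost at most $\gamma^2$ in total. Any input item of another gate that $i$ wins is lost by that gate. So on $E$, whichever probes are bought,
$$|P-(1-\gamma A_i)|\le3\gamma^2=\gamma\kappa.$$
Over this range, $\varphi$ has slope $0$ if $A_i>\tau_i+\kappa$, and slope $-\gamma$ if $A_i<\tau_i-\kappa$.

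**Step 2: probes determine the signal.** At each time $s$, buy in addition the probes with $p_i^+(s)<g/G<y_i(s)$. The plan loses these probes. Each unit earns $\gamma g/G$ and reduces $\varphi$ by at most $\gamma(\mathbf 1\{A_i\le\tau_i+\kappa\}+\mathbf 1_{E^c})$.

For $p,y\in[0,1]$,
$$\frac1G\sum_{g:\,p<g/G<y}\Big(\frac gG-p\Big)\ge\frac{((y-p)^+)^2}2-\frac2G.$$
Each probe type flows at rate $2\gamma^2/G$, and the purchase decision is $\mathcal F_s$-measurable. Optimality therefore implies
$$\varepsilon'\ge\gamma^3\Big(\mathbb E\int_0^{1/2}\big((y_i-p_i^+)^+\big)^2ds-\frac2G-\mathbb P(E^c)\Big).$$

Next, forgo the probes with $y_i(s)<g/G<p_i^-(s)$. The plan wins these probes. Each unit forgone loses $\gamma g/G$ and raises $\varphi$ by at least $\gamma(\mathbf 1\{A_i<\tau_i-\kappa\}-\mathbf 1_{E^c})$. This gives the same inequality with $(p_i^--y_i)^+$ in place of $(y_i-p_i^+)^+$.

Add the two inequalities and apply the Cauchy–Schwarz inequality:
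$$(\mathbb EX_i)^2\le\frac4G+\frac{2(\Delta+1)\varepsilon'}{\gamma^2}+\frac{2\varepsilon'}{\gamma^3}.$$
The first term equals $\kappa^2/2$. The other two total at most $\kappa^2/2$ when $c_0$ is large enough. ∎

### Proof of Lemma A.3

**Encoding.** Let $\mathrm{Pre}(j)$ be the set of positive integers obtained from $j$ by zeroing a possibly empty block of its lowest binary digits. A *fact* is a pair $(p,b)$ with $0\le p<2^m$ and $0\le b\le m$. It is *true of $j$* if $p\in\mathrm{Pre}(j)$ and either $b=0$ or bit $b$ of $x_p$ is $1$. At most $m(m+1)$ facts are true of any $j$.

We use the polynomial designs of Nisan and Wigderson (1994). Choose a prime $q\ge2m^2(m+1)/\theta$ of polynomial size, and set $D=q^2$. Read the binary description of a fact $\phi$ as the coefficients of a polynomial of degree at most $2m$ over $\mathbb F_q$, and let $\Gamma_\phi\subset\mathbb F_q^2$ be its graph. Distinct graphs share at most $2m$ points.

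Let $Y(j)$ be the indicator of the union of $\Gamma_\phi$ over the facts true of $j$. Let $\sigma(y,\phi)$ be the average of $y$ over $\Gamma_\phi$. Then $\sigma(Y(j),\phi)=1$ if $\phi$ is true of $j$, and $\sigma(Y(j),\phi)\le\theta$ otherwise.

**Decoding.** Start with $p=0$. For $i=m-1,\dots,0$, test whether $\sigma(y,(p+2^i,0))\ge6\theta$. If so, replace $p$ by $p+2^i$, and guess that bit $b$ of $x_p$ equals $\mathbf 1\{\sigma(y,(p,b))\ge3\theta\}$.

If the final $p$ exceeds $J^*$, or $\mathrm{Ver}$ rejects some guess, return the index $0$. Otherwise return $\min\{p+1,J^*\}$. The verified guesses give $x_{p'}$ for all $p'\in\mathrm{Pre}(p)$, and $\mathrm{Pre}(p+1)\subseteq\mathrm{Pre}(p)\cup\{p+1\}$. So at most one call to $\mathrm{Succ}$ is needed to produce the string and the codeword of the returned index.

**Correctness on a mixture.** Let $\nu(\phi)$ be the probability under $\nu$ that $\phi$ is true. The hypothesis gives
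$$\nu(\phi)-\theta\le\sigma(y,\phi)\le\nu(\phi)+2\theta.$$

An accepted candidate $p$ has $\nu((p,0))\ge4\theta$, and in particular $p\le J^*$. The one-bits of $x_p$ then score at least $3\theta$, and its zero-bits score at most $2\theta$. All guesses are therefore correct.

A rejected candidate belongs to $\mathrm{Pre}(j)$ with probability less than $7\theta$. If $j$ exceeds the final $p$, then the candidate tested at their highest differing digit was rejected and belongs to $\mathrm{Pre}(j)$. Hence $\nu\{j\ge p+1\}\le7m\theta=0.07$. ∎
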